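# BLOCK DIAGONALIZING ULTRAMETRIC MATRICES WITH ANY NUMBER OF REPLICA INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual symmetry of $R$-step replica symmetry breaking is known to reduce matrices indexed by pairs of replicas to blocks of size $1$ and $R+1$. We carry out the complete reduction when rows and columns hold any number $d$ of replicas, ordered or not. For every finite $R$ and all positive integer ratios $m_r=p_r/p_{r+1}$ of box sizes, the blocks, their multiplicities and the inverse transformation are given in closed form. The matrix product is polynomial in the $m_r$, and we also determine the irreducible blocks at all complex values of these ratios. For $d$-sets or $d$-tuples of replicas, the continued algebra is a direct sum of full matrix algebras exactly when no $m_r$ lies in $\{0,1,\dots,2d-2\}$. The replica limit $n=0$ violates this condition. There we obtain an explicit block triangular form and an inversion formula, provided $m_1,\dots,m_R$ avoid $\{0,1,\dots,2d-1\}$, as they do in the Parisi range.

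## 1. Introduction

Fluctuations around a saddle point with replica symmetry breaking (RSB) are governed by matrices that commute with the unbroken permutations of the $n$ replicas. In the simplest spin glasses their rows and columns are pairs of replicas. Diluted models, however, have order parameters $q_{\alpha_1\dots\alpha_d}$ of every order, and even the field theory of $q_{\alpha\beta}$ leads to objects with six and eight indices.

Temesvári, De Dominicis and Kondor [1] solved the problem for pairs. For integer box sizes with $p_r/p_{r+1}>3$ they reduced all such *ultrametric matrices* to blocks of size $1$ and $R+1$, and expressed blocks and matrix elements in terms of each other. Their result was later rederived by the replica Fourier transform [2,3] and by representation theory [4].

For arbitrary sets of replicas, explicit blocks are known in the replica symmetric case $R=0$, from Schrijver [5] and from Janzen and Engel [6]. Gijswijt's reduction of symmetric tensor powers [7] can be applied level by level, but it uses tableaux of size $m_r=p_r/p_{r+1}$ and is tied to given integer values. Scarabotti [8] decomposes a wide class of permutation representations of wreath products, with explicit spherical functions in the multiplicity-free case.

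The continuation to complex $m_r$ has been studied by algebraists. For $R=0$ and ordered $d$-tuples it gives the partition algebra, which is semisimple exactly when $n\notin\{0,\dots,2d-2\}$ (Martin and Saleur, see [9]). Neretin [10] constructs the continuation for tuples of distinct indices. For $R>0$ one obtains the ramified partition algebras of Martin and Elgamal [11], who found standard modules and proved generic semisimplicity for $R=1$; see also [12]. Knop [13] and Mori [14] built the corresponding tensor categories. Mori's theorem, which extends that of Comes and Ostrik [15], implies semisimplicity when no $m_r$ is a nonnegative integer. It also gives the abstract type of the algebra when only $m_0$ is one.

The labels, generic sizes and multiplicities of the blocks, and the abstract nature of the degeneration at $n=0$, can thus be extracted from earlier work. What we add is the transformation itself, for all $d$ and $R$, together with a product formula for the norms of the basis vectors. These lead to three results.

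**(I)** For all positive integers $m_r$ we give the irreducible blocks in terms of the matrix elements, and conversely. This covers the full $2^n\times2^n$ Hessian of a diluted model at integer $n$, and the ratios $2$ and $3$ excluded in [1].

**(II)** For all complex $m_r$ we find every irreducible block of the continued algebra. For $d$-sets and $d$-tuples the algebra is semisimple if and only if no $m_r$ lies in $\{0,\dots,2d-2\}$.

**(III)** At $n=0$, for nonempty collections of at most $d$ replicas and $m_1,\dots,m_R\notin\{0,\dots,2d-1\}$, we give an explicit faithful block triangular form and the inverse transformation.

The number $R$ is arbitrary but finite; the limit $R\to\infty$ is not treated. Our basis extends the zero row sum condition on the replicon vectors of [1]. The passage from a bilinear form to irreducible modules in Sec. 5 follows the method of cellular algebras [16].

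Sec. 2 defines the matrices and classifies their elements. Sec. 3 constructs the basis, Sec. 4 contains (I) and examples, and Sec. 5 contains (II) and (III). Two computations with symmetric groups are left to the Appendix.

## 2. Ultrametric matrices with many indices

Let $n=p_0,p_1,\dots,p_{R+1}=1$ be the box sizes. Until Sec. 5 the ratios $m_r=p_r/p_{r+1}$ are arbitrary positive integers. The boxes form a rooted tree $\mathbb T$ in which each vertex of depth $r\le R$ has $m_r$ children. The replicas are the vertices of depth $R+1$, and the residual symmetry group is $G=\operatorname{Aut}\mathbb T$.

A *tree* will mean a finite rooted tree of height at most $R+1$. Subtrees contain the root. A *leaf* is a childless vertex other than the root. An *embedding* is an injective map preserving the root and the parent relation. Let $E(T)$ be the set of embeddings of $T$ in $\mathbb T$. It is empty or a single $G$-orbit, since an isomorphism between subtrees of $\mathbb T$ extends level by level to an automorphism.

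Write $c_T(v)$ for the number of children of $v$ in $T$, taken to be zero if $v\notin T$. Put $m_v=m_r$ when $v$ has depth $r$, and $(z)_s=z(z-1)\cdots(z-s+1)$. An embedding of a subtree $A\subset T$ has

$$[T:A]=\prod_{v\in T}\big(m_v-c_A(v)\big)_{c_T(v)-c_A(v)}\tag{1}$$

extensions to $T$. When $A$ is the root alone we write $[T]$, so that $[T]=|E(T)|$.

**Replica spaces**

A set of replicas, with the boxes containing them, forms a subtree which we call its *shape*. Sets of shape $T$ correspond to $E(T)/\operatorname{Aut}T$. Ordered tuples with prescribed overlaps correspond to $E(T)$ itself. To treat all cases together, fix a finite list of trees $T_i$ and subgroups $H_i\subset\operatorname{Aut}T_i$, and define the *replica space*

$$V=\bigoplus_i\big\{y\in\mathbb C^{E(T_i)}:\ y(f\sigma)=y(f)\text{ for all }\sigma\in H_i\big\}.\tag{2}$$

Let $d\ge1$ be the largest number of leaves of the $T_i$. The space of $d$-sets is obtained from all shapes of $d$ replicas, with $H_i=\operatorname{Aut}T_i$. Sets of all sizes together give the $2^n$-dimensional space.

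We use the bilinear product $\langle y',y\rangle=\sum_f y'(f)y(f)$. An *ultrametric matrix* is a linear map of $V$ commuting with $G$; it need not be symmetric. Extending it by zero on the orthogonal complement of $V$, we regard it as a matrix $M(g,f)$ indexed by embeddings. For sets $S,S'$ of shapes $T,T'$ this means $M(g,f)=M_{S',S}/\sqrt{|\operatorname{Aut}T|\,|\operatorname{Aut}T'|}$.

**The matrix elements**

A *gluing* $\phi$ from $T$ to $T'$ is an isomorphism of a subtree $\operatorname{dom}\phi\subset T$ onto a subtree of $T'$. Let $Q_\phi$ be the tree obtained by joining $T$ and $T'$ along $\phi$.

Two embeddings $f\in E(T)$ and $g\in E(T')$ determine the gluing $g^{-1}f$, which records all their cross-overlaps. The pairs with $g^{-1}f=\phi$ are the embeddings of $Q_\phi$, so they form at most one orbit. Let $O_\phi$ be the matrix equal to $1$ on these pairs and $0$ elsewhere. The ultrametric matrices are then

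$$M=\sum_\phi M_\phi O_\phi,\qquad M_{\sigma'\phi\sigma}=M_\phi\quad(\sigma\in H_i,\ \sigma'\in H_{i'}),\tag{3}$$

where $\phi$ runs over the gluings from $T_i$ to $T_{i'}$ for all $i,i'$. If $Q_\phi$ does not fit into $\mathbb T$, then $O_\phi=0$ and we may put $M_\phi=0$.

The transpose of $O_\phi$ is $O_\phi^t=O_{\phi^{-1}}$. An embedding $\iota:U\to T$ is a particular gluing, with $(O_\iota h)(f)=h(f\iota)$. The projector onto $V$ is $e=\bigoplus_i|H_i|^{-1}\sum_{\sigma\in H_i}O_\sigma$, and we put $\bar O_\phi=eO_\phi e$.

## 3. The basis vectors

Let $U$ be a tree. Its *core* $U^\circ$ is what remains after deleting the leaves. Extend functions on $E(U)$ by zero to the non-injective maps that preserve the root and parents. Call $h$ *harmonic* if, for every leaf of $U$, the sum of $h$ over the positions of that leaf vanishes when all other vertices are held fixed. These functions form a space $\mathcal H_U$.

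**The kernel**

*Let $M=\sum_\phi M_\phi O_\phi$, with $\phi$ running over the gluings from $T$ to $T'$. For $h\in\mathcal H_U$ and any embedding $\iota:U\to T$,*

$$MO_\iota h=\sum_{\kappa:U\to T'}K_U(\kappa,\iota)\,O_\kappa h,\tag{4}$$

*where $\kappa$ runs over embeddings and*

$$K_U(\kappa,\iota)=\sum_\phi(-1)^{|\iota U\setminus\operatorname{dom}\phi|}\;[Q_\phi:T'\cup\iota U]\;M_\phi.\tag{5}$$

*The sum in (5) is over those $\phi$ for which $\iota U^\circ\subset\operatorname{dom}\phi$ and $\phi\iota=\kappa$ wherever $\phi\iota$ is defined. The union $T'\cup\iota U$ is taken inside $Q_\phi$.*

To prove this, take $M=O_\phi$ and fix $g\in E(T')$. The left side of (4) at $g$ is the sum of $h(f\iota)$ over all extensions of $g$ to $Q_\phi$. The summand depends only on the restriction to $T'\cup\iota U$, so the other vertices contribute the factor $[Q_\phi:T'\cup\iota U]$. It remains to sum over the positions of the vertices in $\iota U\setminus\operatorname{dom}\phi$.

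Suppose one of these belongs to $\iota U^\circ$. Then some leaf of $\iota U$ has its parent outside $\operatorname{dom}\phi$. That leaf must avoid only its siblings in $\iota U$, and the sum over its position vanishes.

Otherwise all the vertices in question are leaves. Each runs over those children of a fixed vertex of $g(T')$ that lie outside $g(T')$. They may be summed independently, because $h$ vanishes when two of them coincide. By harmonicity, each sum equals minus the sum over the children inside $g(T')$. After all these replacements, the surviving terms are the $h(g\kappa)$ with $\kappa$ an embedding that extends $\phi\iota$. This proves (4) and (5).

We write $K_U(M)$ to show the dependence on $M$. For an embedding $\theta:T\to T'$, eq. (5) says that $K_U(O_\theta)$ is the push-forward $\iota\mapsto\theta\iota$.

**The families**

A *family* is a pair $\pi=(U,\rho)$, taken up to isomorphism, where $\rho$ is an irreducible representation of $\operatorname{Aut}U$. This group is built from symmetric groups by direct and wreath products, so $\rho$ can be taken real orthogonal [17, Ch. 4].

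Consider $\mathbb C^{\dim\rho}$-valued functions $h$ on $E(U)$, and $x$ on the embeddings $U\to T$, such that

$$h(f\sigma)=\rho(\sigma)^{-1}h(f),\qquad x(\iota\sigma)=\rho(\sigma)^{-1}x(\iota)\qquad(\sigma\in\operatorname{Aut}U).\tag{6}$$

The $h$ with harmonic components form a space $\mathcal H_\pi$. The *amplitudes* $x$ form a space $\Delta_\pi(T)$. Let $\Delta_\pi$ be the direct sum over $i$ of the $H_i$-invariant amplitudes in $\Delta_\pi(T_i)$. It does not depend on the $m_r$, and it is zero unless $U$ has at most $d$ leaves.

For $x\in\Delta_\pi$ and $h\in\mathcal H_\pi$ define a vector of $V$ by

$$|x,h\rangle(f)=\sum_\iota x(\iota)\cdot h(f\iota).\tag{7}$$

Since $K_U(\kappa\sigma,\iota\sigma)=K_U(\kappa,\iota)$, the kernel of an ultrametric matrix defines an operator $K_\pi(M)$ on $\Delta_\pi$. Eq. (4) becomes

$$M|x,h\rangle=|K_\pi(M)x,h\rangle.\tag{8}$$

**The weights**

For embeddings $\kappa,\iota:U\to T$ put

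$$\Gamma(\kappa,\iota)=(-1)^{|\iota U\setminus\kappa U|}\,[T:\kappa U\cup\iota U]\tag{9}$$

if they agree on $U^\circ$ and every leaf $u$ satisfies $\iota u=\kappa u$ or $\iota u\notin\kappa U$. Put $\Gamma(\kappa,\iota)=0$ otherwise. This matrix is symmetric and commutes with $\operatorname{Aut}U$ and $\operatorname{Aut}T$. By (5),

$$K_U(O_\kappa^t)(\sigma,\iota)=\Gamma(\kappa\sigma,\iota)\qquad(\sigma\in\operatorname{Aut}U).\tag{10}$$

For $v\in U^\circ$ let $\ell_v$ be the number of its children that are leaves, and put $z_v=m_v-c_U(v)$. We show in the Appendix that *$\Gamma$ is diagonalized by a decomposition independent of the $m_r$*. Its summands are labelled by:

- an embedding $\gamma:U^\circ\to T$;
- for each $v\in U^\circ$, a partition $\lambda_v$ of $\ell_v$ and a partition $\nu_v$ of $a_v=c_T(\gamma v)-c_U(v)+\ell_v$, such that $\nu_v/\lambda_v$ is a horizontal strip (at most one cell in each column).

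*The eigenvalue is*

$$w=\prod_{u\in T\setminus\gamma U^\circ}(m_u)_{c_T(u)}\ \prod_{v\in U^\circ}\ \prod_{\square\in\nu_v/\lambda_v}\big(z_v-\operatorname{ct}\square\big),\tag{11}$$

where the content $\operatorname{ct}\square$ is the column number minus the row number.

Consequently $\Delta_\pi$ has a real orthonormal basis $x_b$, independent of the $m_r$, with $\Gamma x_b=w_bx_b$ and each *weight* $w_b$ of the form (11). We write $K_\pi(M)$ in this basis. The *reduced block* $\hat K_\pi(M)$ is obtained by deleting the rows and columns for which $w_b=0$.

*For trees with at most $d$ leaves, every linear factor of (11) is $m_r-s$ with an integer $0\le s\le2d-2$.* In the first product $s\le d-1$. In the second, $s=c_U(v)+\operatorname{ct}\square$. Here $\operatorname{ct}\square\ge-\ell_v\ge-c_U(v)$, since $\nu_v$ has at most $\ell_v+1$ rows. Also $\operatorname{ct}\square\le a_v-1\le d-1$, and a nonempty strip forces $c_U(v)\le d-1$.

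**Orthogonality and completeness**

Let $h\in\mathcal H_U$ and $h'\in\mathcal H_{U'}$. By (4), the product $\langle O_\kappa h',O_\iota h\rangle=\langle h',O_\kappa^tO_\iota h\rangle$ is a sum over embeddings $U\to U'$. Of two non-isomorphic trees at least one does not embed in the other, so by symmetry the product vanishes unless $U\cong U'$. For $U=U'$, eq. (10) gives

$$\langle O_\kappa h',O_\iota h\rangle=\sum_{\sigma\in\operatorname{Aut}U}\Gamma(\kappa\sigma,\iota)\,\langle h',O_\sigma h\rangle.$$

Apply this to the components of functions satisfying (6). By Schur's lemma, $\langle h'_a,h_c\rangle$ vanishes for inequivalent representations and equals $\delta_{ac}\langle h',h\rangle/\dim\rho$ for the same $\rho$. Hence different families are orthogonal, and within a family

$$\langle x',h'|x,h\rangle=\frac{|\operatorname{Aut}U|}{\dim\rho}\,\langle x',\Gamma x\rangle\,\langle h',h\rangle.\tag{12}$$

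The space $\mathcal H_T$ is the orthogonal complement of the span of the functions that ignore some leaf of $T$. By induction on the number of vertices, the vectors $O_\iota h$, with $\iota:U\to T$ and $h\in\mathcal H_U$, therefore span $\mathbb C^{E(T)}$. Moreover, $\mathcal H_U$ is spanned by the components $h_a$ of functions satisfying (6). Each $O_\iota h_a$ has the form (7), with $x$ supported on $\iota\operatorname{Aut}U$. Applying $e$, we conclude that the vectors (7) span $V$.

**The multiplicities**

The automorphisms of $U$ that fix the core form the normal subgroup $N=\prod_vS_{\ell_v}$. Let $\bigotimes_v[\lambda_v]$ be an irreducible constituent of $\rho$ restricted to $N$. By Clifford's theorem all constituents are conjugate, so the choice will not matter. Write $\lambda_{v,1}\ge\lambda_{v,2}\ge\cdots$ for the parts, padded with zeros.

Call $\pi$ *admissible* if $z_v\ge\lambda_{v,1}$ for all $v\in U^\circ$. We show in the Appendix that *$\mathcal H_\pi=0$ unless $\pi$ is admissible, in which case its dimension is the positive integer*

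$$\mu_\pi=\frac{\dim\rho}{|\operatorname{Aut}U|}\,[U^\circ]\prod_{v\in U^\circ}\prod_{s=1}^{\ell_v}(z_v-\lambda_{v,s}+s).\tag{13}$$

## 4. The block diagonal form

**Result I.** *Let the $m_r$ be any positive integers and $V$ any replica space. For each admissible $\pi$ choose a real orthonormal basis $h_j$ of $\mathcal H_\pi$. The vectors $|x_b,h_j\rangle$ with $w_b\ne0$ form an orthogonal basis of $V$, in which every ultrametric matrix becomes*

$$\bigoplus_{\pi\ \mathrm{admissible}}\hat K_\pi(M)\otimes\mathbf 1_{\mu_\pi}.\tag{14}$$

*Every choice of the blocks comes from exactly one ultrametric matrix, so no further common reduction exists. If all $m_r\ge2d$, every family with $\Delta_\pi\neq0$ is admissible and $\hat K_\pi=K_\pi$.*

Indeed, the vectors $|x_b,h_j\rangle$ are real, mutually orthogonal, and span $V$. By (12), such a vector is zero exactly when $w_b=0$. Eq. (8) then gives (14).

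The map $P_b:h\mapsto|x_b,h\rangle$ commutes with $G$, so $P_bP_{b'}^t$ is ultrametric. By (12), for nonzero weights it is a nonzero multiple of the matrix unit $(b,b')$ in the block $\pi$, and it is zero in all other blocks. Thus all choices of blocks occur. The last assertion follows from $c_U(v)+\lambda_{v,1}\le2d$ and the location of the zeros of (11).

**The inverse transformation**

Let first all $m_r\ge2d$. Taking the trace of (14) gives

$$\operatorname{Tr}M=\sum_i[T_i]\,M_{\mathrm{id}_{T_i}}=\sum_\pi\mu_\pi\operatorname{tr}K_\pi(M).\tag{15}$$

The matrix $O_\phi$ has $[Q_\phi]$ nonzero entries. Therefore

$$[Q_\phi]\,M_\phi=\operatorname{Tr}(\bar O_\phi^tM)=\sum_\pi\mu_\pi\operatorname{tr}\big(K_\pi(\bar O_\phi^t)\,K_\pi(M)\big).\tag{16}$$

All coefficients here are given by (1), (5) and (13). For smaller positive integers the same argument applies with admissible families and reduced blocks. It recovers every matrix element that actually occurs, since these have $[Q_\phi]\ne0$.

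**Sets of $d$ replicas**

For $d$-sets, an amplitude is a function on the ways of completing $U$ to a shape of $d$ replicas, counted up to isomorphisms that fix $U$.

Suppose $U$ already has $d$ leaves, at depths $k_1,\dots,k_d$. Its only completion prolongs each leaf by a path. So only the trivial $\rho$ occurs, and the block is $1\times1$.

To evaluate it, take $\kappa=\iota$ in (5). The gluings that contribute identify the $i$th paths of the two copies down to some depth $t_i\ge k_i-1$. Call the corresponding element of the original matrix $M_{t_1\dots t_d}$. The $i$th path contributes $-p_{k_i}$ if $t_i=k_i-1$ and $p_{t_i}-p_{t_i+1}$ otherwise, with $p_{R+2}=0$. Summation by parts gives the eigenvalue

$$\Lambda_U=\sum_{t_1=k_1}^{R+1}\cdots\sum_{t_d=k_d}^{R+1}p_{t_1}\cdots p_{t_d}\,\nabla_1\cdots\nabla_d\,M_{t_1\dots t_d},\tag{17}$$

where $\nabla_i$ is the backward difference in $t_i$. For $d=2$ this is the replicon eigenvalue, eq. (41) of [1].

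The remaining trees for $d=2$ are the paths of length $k=0,\dots,R+1$. Each has $R+1$ completions, labelled by the overlap $r$. These are the longitudinal and anomalous blocks of [1]. Their weights are

$$w_r=p_k(p_r-p_{r+1})\quad(r\ne k-1),\qquad w_{k-1}=p_k(p_{k-1}-2p_k).\tag{18}$$

For $d=3$, that is for matrices with six indices, counting completions gives the following sizes of $K_\pi$.

| $U$ | $\rho$ | size |
|---|---|---|
| path of length $k$ | trivial | $\binom{R+2}{2}+kR-\binom k2$ |
| fork at depth $r$, leaves at depths $k<l$ | trivial | $2R-r+1$ |
| fork at depth $r$, both leaves at depth $k$ | trivial | $R+1$ |
| fork at depth $r$, both leaves at depth $k$ | sign | $R-r$ |
| three leaves | trivial | $1$ |

As a check, for $R=1$ the squares of the sizes add up to $71$. This is the number of orbits of pairs of triples for large ratios: there are $31$, $26$, $11$ and $3$ with $0$, $1$, $2$ and $3$ common replicas.

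## 5. Complex box sizes and the replica limit

The coefficient of $O_\chi$ in $O_\psi O_\phi$ counts embeddings of the intermediate tree $T'$, with an embedding of $Q_\chi$ held fixed. Classify them by their gluing $\theta$ from $T'$ to $Q_\chi$. This gluing determines $\phi$ and $\psi$, and it is realized $[Q_\theta:Q_\chi]$ times. The structure constants are therefore polynomials in $m=(m_0,\dots,m_R)$.

For $m\in\mathbb C^{R+1}$, let $\mathcal A(m)$ be the space of formal sums (3) with this product. At integers $m_r\ge2d$ every $Q_\phi$ fits into $\mathbb T$, and $\mathcal A(m)$ is the algebra of ultrametric matrices. At smaller positive integers the actual matrices form a quotient of it.

A polynomial identity valid at all large integers is valid everywhere. Hence $\mathcal A(m)$ is associative with unit $e$. Eqs. (15) and (16) also hold for all $m$, with (13) read as a polynomial and the first equality in (15) defining the trace. In the same way, Result I and (12) give

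$$K_\pi(MM')=K_\pi(M)K_\pi(M'),\qquad \Gamma K_\pi(M)=K_\pi(M^t)^t\,\Gamma,\tag{19}$$

$$\dim\mathcal A(m)=\sum_\pi(\dim\Delta_\pi)^2.\tag{20}$$

**The irreducible blocks**

**Result II.** *For every $m\in\mathbb C^{R+1}$, the nonempty reduced blocks $\hat K_\pi$, with no admissibility condition, are a complete list of inequivalent irreducible representations of $\mathcal A(m)$. The algebra is semisimple if and only if no weight vanishes. In that case $M\mapsto(K_\pi(M))_\pi$ is an isomorphism onto $\bigoplus_\pi\operatorname{End}\Delta_\pi$. For $d$-sets, and for ordered $d$-tuples with or without repetitions, this happens if and only if*

$$m_r\notin\{0,1,\dots,2d-2\}\qquad(r=0,\dots,R).\tag{21}$$

For the proof, enlarge the list $T_i$ by all trees with at most $d$ leaves and replace all $H_i$ by trivial groups. Call the resulting algebra $\mathcal B$, so that $\mathcal A(m)=e\mathcal Be$. A $\mathcal B$-module $L$ splits into pieces $L(T)$, one for each tree in the list.

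Let $D_\pi=\bigoplus_T\Delta_\pi(T)$. Let $D_U$ be the span of all embeddings of $U$ into trees of the list, with the action $K_U$. It is a direct sum of copies of the modules $D_{(U,\rho)}$. We need the following property.

(∗) *Suppose $y\in L(U)$ is annihilated by $O^t_{A\subset U}$ for every proper subtree $A$ of $U$. Then $\iota\mapsto O_\iota y$ is a module map $D_U\to L$.*

To see this, let $\phi$ be a gluing from $U$ to $T$ with domain $A$. Then

$$\sum_{\phi'\supset\phi}O_{\phi'}=O_{\phi:A\to T}\;O^t_{A\subset U},\tag{22}$$

because at large integers both sides are the indicator of $f|_A=g\phi$. By triangularity the elements (22) form a basis of the maps from $U$ to $T$. Those with $A\ne U$ annihilate both $y$ and $\mathrm{id}_U\in D_U$, the latter because $D_U(A)=0$. Those with $A=U$ are the $O_\iota$, which send $\mathrm{id}_U$ to $\iota$. So the map in (∗) sends $K_U(M)\,\mathrm{id}_U$ to $My$ for every $M$, which proves (∗).

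By (19), the kernel of $\Gamma$ is a submodule of $D_\pi$. Let $L_\pi$ be the quotient. On $\Delta_\pi(U)$ the matrix $\Gamma$ is the identity, and $\operatorname{Aut}U$ acts irreducibly as $\rho$. Push-forwards of this piece span $D_\pi$. By (10), a submodule not contained in $\ker\Gamma$ has a nonzero vector in $\Delta_\pi(U)$, and so is all of $D_\pi$.

Thus $L_\pi$ is the unique irreducible quotient of $D_\pi$. It determines $\pi$, because $U$ is the smallest tree on which it is nonzero and $L_\pi(U)=\rho$.

Conversely, let $L$ be irreducible. Choose $U$ with the fewest vertices such that $L(U)\ne0$. Then (∗) gives a nonzero map $D_U\to L$, so $L\cong L_{(U,\rho)}$ for some $\rho$.

The irreducible $e\mathcal Be$-modules are the nonzero $eL$ with $L$ irreducible over $\mathcal B$, each occurring once [18, §6.2]. Since $e$ commutes with $\Gamma$, the action on $eL_\pi$ is $\hat K_\pi$. This proves the first assertion. The second follows by comparing (20) with Wedderburn's theorem.

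Condition (21) is sufficient by the location of the zeros of (11). For necessity, let $T$ be the shape of $d$ replicas whose mutual overlaps all equal $r$. Use the trivial $\rho$ and a constant amplitude on $T$.

- If $U$ is the root alone, the weight is $[T]$. It vanishes for $m_r=0,\dots,d-1$.
- If $U$ is a path to depth $r$ followed by $j$ leaves, $1\le j\le d-1$, the strip at depth $r$ is $(d)/(j)$. Its last cell gives the factor $m_r-j-(d-1)$, which covers $m_r=d,\dots,2d-2$.

This completes the proof of Result II.

The signs of the weights have a consequence for stability analysis. *Consider $d$-sets with $0<m_r<1$ for all $r$. Every real symmetric element of $\mathcal A(m)$ has real spectrum if and only if $d\le2$ or $R=0$.*

Indeed, by Result II and (19), these elements correspond to all real blocks with $\Gamma K_\pi$ symmetric. If the weights of a block have one sign, its spectrum is real. If $w_1w_2<0$, the allowed submatrix $\begin{pmatrix}0&1/w_1\\1/w_2&0\end{pmatrix}$ has imaginary eigenvalues.

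For $d=1$ or $R=0$ all blocks are $1\times1$, and for $d=2$ the weights (18) are all negative. For $d\ge3$ and $R\ge1$, take a shape whose root has two children, carrying $1$ and $d-1$ replicas. With $U$ a single edge, (11) gives two weights in the ratio $(m_0-2):m_0$, which is negative.

**The point $n=0$**

Assume now that no $T_i$ is the root alone. Fix $m_1,\dots,m_R$ and treat $m_0=n/p_1$ as a variable. Let $\Sigma_j$ be the tree with $j$ leaves attached directly to the root, and put $\pi_j=(\Sigma_j,\mathrm{sign})$ for $0\le j\le d$.

By (13), $\mu_{\pi_j}=\binom{m_0-1}{j}$, which equals $(-1)^j$ at $m_0=0$. Every other $\mu_\pi$ vanishes there. If the core is larger than the root, the factor $m_0$ comes from $[U^\circ]$. If $U=\Sigma_j$ and $\lambda\ne(1^j)$, it comes from the term $s=j$.

Let the root of $T$ have $a$ children. Then $\Delta_{\pi_j}(T)=\bigwedge^j\mathbb C^a$. Define $\partial:\bigwedge^j\mathbb C^a\to\bigwedge^{j-1}\mathbb C^a$ by summing over the first argument. It commutes with push-forwards. *At $m_0=0$,*

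$$\partial K_{\pi_j}(M)=K_{\pi_{j-1}}(M)\,\partial.\tag{23}$$

To prove this, let $\omega=\sum_\sigma\operatorname{sign}(\sigma)\,\sigma\in\Delta_{\pi_j}(\Sigma_j)$, and put $y=\partial\omega\in\Delta_{\pi_{j-1}}(\Sigma_j)$. This vector has $\lambda=(1^{j-1})$ and $\nu=(1^j)$, so its weight is $m_0=0$. It therefore lies in the submodule $\ker\Gamma$ of $D_{\pi_{j-1}}$, which vanishes on every proper subtree of $\Sigma_j$. By (∗), $\iota\mapsto O_\iota y=\partial O_\iota\omega$ is a module map. On antisymmetric amplitudes it equals $j!\,\partial$, which proves (23).

For $a\ge1$ let $P\subset\mathbb C^a$ consist of the vectors with zero sum, and let $\mathbf 1=(1,\dots,1)$. Then

$$\textstyle\bigwedge^j\mathbb C^a=\big(\mathbf 1\wedge\bigwedge^{j-1}P\big)\oplus\bigwedge^jP.$$

The map $\partial$ kills the second summand and sends the first isomorphically onto $\bigwedge^{j-1}P$.

Let $W_j$ be the direct sum over $i$ of the $H_i$-invariant parts of $\bigwedge^{j-1}P$, with $W_0=W_{d+1}=0$. Using $\partial$ on the first summand, we identify $\Delta_{\pi_j}$ with $W_j\oplus W_{j+1}$. By (23), at $m_0=0$ the upper right corner of $K_{\pi_j}$ vanishes, and the two diagonal corners acting on $W_j$ agree. Hence there are unique matrices $X_j,Y_j,B_j,C_j$, polynomial in $m_0$, with

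$$K_{\pi_j}(M)=\begin{pmatrix}X_j+m_0Y_j&m_0C_j\\B_j&X_{j+1}\end{pmatrix}.\tag{24}$$

Evaluate them at $m_0=0$ and form, for $1\le j\le d$,

$$Z_j(M)=\begin{pmatrix}X_j&-B_{j-1}&C_j&Y_j\\0&X_{j-1}&0&C_{j-1}\\0&0&X_{j+1}&B_j\\0&0&0&X_j\end{pmatrix}.\tag{25}$$

A dot will denote the derivative with respect to $m_0$ at $0$.

**Result III.** *Let $m_0=0$ and $m_1,\dots,m_R\notin\{0,\dots,2d-1\}$, and let no $T_i$ be the root alone. Assign to $M$ its blocks $K_\pi(M)$ for $\pi\notin\{\pi_0,\dots,\pi_d\}$, together with the matrices $X_j,Y_j,B_j,C_j$. This is a linear bijection from $\mathcal A(m)$ onto all collections of matrices of these sizes, and*

$$Z_j(MM')=Z_j(M)Z_j(M').$$

*The normalized trace $\tau(M)=\lim_{m_0\to0}\operatorname{Tr}M/m_0$ and the matrix elements are given by*

$$\tau(M)=\sum_\pi\dot\mu_\pi\operatorname{tr}K_\pi(M)+\sum_{j=1}^d(-1)^j\operatorname{tr}Y_j,\tag{26}$$

$$M_\phi=\frac{\tau(\bar O_\phi^tM)}{\big([Q_\phi]/m_0\big)\big|_{m_0=0}}.\tag{27}$$

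*The first sum in (26) includes the $\pi_j$.*

The four matrices defined by (24) are $\mathbb C[m_0]$-linear in $M$. We may therefore multiply two expressions (24), compare the entries, and then put $m_0=0$. For $M''=MM'$ this gives

$$X_j''=X_jX_j',\qquad B_j''=B_jX_j'+X_{j+1}B_j',\qquad C_j''=X_jC_j'+C_jX_{j+1}',$$

$$Y_j''=X_jY_j'+Y_jX_j'+C_jB_j'-B_{j-1}C_{j-1}'.$$

These are the multiplication rules of the matrices (25). Eq. (26) is the derivative of (15), using (24) and the values of $\mu_\pi$ at $m_0=0$.

Eq. (27) follows from the first equality in (16). Its denominator is nonzero by (1), since the root of $Q_\phi$ has at least one child and no vertex has more than $2d$.

Suppose all the matrices assigned to $M$ vanish. By the multiplication rules, so do those assigned to $\bar O_\phi^tM$. Eqs. (26) and (27) then give $M=0$, so the assignment is injective. Finally,

$$\sum_{j=0}^d(\dim W_j+\dim W_{j+1})^2=2\sum_j(\dim W_j)^2+2\sum_j\dim W_j\,\dim W_{j+1}$$

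is the number of entries of all the $X_j,Y_j,B_j,C_j$. By (20) the assignment is bijective, and Result III is proved.

For pairs only $W_1$ is nonzero, and (25) reduces to $\begin{pmatrix}X_1&Y_1\\0&X_1\end{pmatrix}$ with entries of size $R+1$. The couplings $B_j,C_j$ first appear for triples, where $\dim W_1=\binom{R+2}2$ and $\dim W_2=R$.

We can now describe the inversion of an invertible ultrametric matrix with any number of indices. One first computes the kernels (5).

- At positive integer ratios, one inverts the reduced blocks of the admissible families and uses the reduced form of (16).
- At complex ratios outside $\{0,\dots,2d-1\}$, one inverts all the $K_\pi$ and uses (16) as written.
- At $n=0$, under the assumptions of Result III, one inverts the $K_\pi$ and the $Z_j$ and uses (26) and (27).

Since the structure constants are polynomial, the inverse in the last case is the $n\to0$ limit of the inverses at nonzero $n$.

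## Appendix

Here we prove (11) and (13). We use two classical facts about symmetric groups.

(a) *Pieri's rule* [17]. The functions on injections $\{1,\dots,\ell\}\to\{1,\dots,a\}$ form the $S_\ell\times S_a$-module $\bigoplus[\lambda]\otimes[\nu]$. Each pair for which $\nu/\lambda$ is a horizontal strip occurs once, and no other pair occurs.

(b) *The Jucys–Murphy theorem* [19]. Let $J_s=\sum_{i<s}(i\ s)$. Consider the part of $[\nu]$ that transforms as $[\lambda]$ under $S_\ell\subset S_a$. On it, $\prod_{s=\ell+1}^a(z-J_s)$ acts as the scalar $\prod_{\square\in\nu/\lambda}(z-\operatorname{ct}\square)$.

**The weights**

The matrix (9) connects only embeddings with the same restriction $\gamma$ to the core. For fixed $\gamma$, an embedding consists of one injection of $\ell_v$ leaves into $a_v$ places for each $v\in U^\circ$. By (1), this part of $\Gamma$ equals

$$\prod_{u\in T\setminus\gamma U^\circ}(m_u)_{c_T(u)}\ \bigotimes_{v\in U^\circ}\Gamma_{\ell_v,a_v}(z_v).\tag{A.1}$$

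Here $\Gamma_{\ell,a}(z)$ has the entry $(-1)^j(z-j)_{a-\ell-j}$ when $\iota$ arises from $\kappa$ by moving $j$ points to places outside the image of $\kappa$. Its other entries are zero.

Let $\iota_0$ be the inclusion of $\{1,\dots,\ell\}$. We claim that

$$\Gamma_{\ell,a}(z)\,\iota_0=\prod_{s=\ell+1}^a(z-J_s)\,\iota_0.\tag{A.2}$$

This is clear for $a=\ell$. For an injection $\iota$ into $\{1,\dots,a\}$,

$$J_{a+1}\iota=(a-\ell)\,\iota+\sum_u\iota[u\to a+1],$$

where the last symbol means that the image of $u$ is changed to $a+1$. Apply $z-J_{a+1}$ to the left side of (A.2), and consider an injection with $j$ moved points.

If it does not use $a+1$, its coefficient is multiplied by $z-a+\ell$ and becomes $(-1)^j(z-j)_{a+1-\ell-j}$.

If it sends $u$ to $a+1$, it arises from one injection that fixes $u$ and from $q=a+1-\ell-j$ injections that move $u$. Its coefficient is

$$(-1)^j\big\{(z-j+1)_q-q\,(z-j)_{q-1}\big\}=(-1)^j(z-j)_q,$$

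the second term being absent when $q=0$. No other injections arise, so (A.2) follows by induction on $a$.

By (a) and Schur's lemma, $\Gamma_{\ell,a}(z)$ is a scalar on each $[\lambda]\otimes[\nu]$. The component of $\iota_0$ there is nonzero, because $\iota_0$ generates the module. Since $\sigma\iota_0=\iota_0\sigma$ for $\sigma\in S_\ell$, this component also transforms as $[\lambda]$ under $S_\ell\subset S_a$. Projecting (A.2) and using (b), we find that the scalar is $\prod_{\square\in\nu/\lambda}(z-\operatorname{ct}\square)$. With (A.1) this proves (11).

**The multiplicities**

First consider $\ell\ge1$ leaves attached to a single vertex, with $t\ge\ell$ available places. By (4) for $R=0$, a harmonic function is annihilated by every $S_t$-equivariant map to the functions of $\ell-1$ leaves. The converse holds by the definition of harmonicity.

By (a), $[\nu]$ occurs among the functions of $\ell$ leaves exactly when $\nu_1\ge t-\ell$. The harmonic functions are therefore the components with $\nu_1=t-\ell$. The strip then meets every column, so $\nu=(t-\ell,\lambda)$. With $z=t-\ell$, the harmonic functions form

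$$\bigoplus_{\lambda\vdash\ell,\ \lambda_1\le z}[\lambda]\otimes[(z,\lambda)].\tag{A.3}$$

This also holds for $\ell=0$, and for $t<\ell$, where the space is zero. Frobenius' dimension formula [17] gives

$$\dim[(z,\lambda)]=\frac{\dim[\lambda]}{\ell!}\prod_{s=1}^{\ell}(z-\lambda_s+s).\tag{A.4}$$

Now let $U$ be arbitrary. If $E(U^\circ)$ is empty, then some $z_v<0$ and $\mathcal H_U=0$, as claimed. Otherwise $\mathcal H_U$ is a direct sum over the $[U^\circ]$ positions of the core. Each summand is the tensor product of the spaces (A.3) with $\ell=\ell_v$ and $z=z_v$.

The group $\operatorname{Aut}U$ permutes these summands, and each has stabilizer $N$. Hence $\mathcal H_U$ is a sum of $[U^\circ]\,|N|/|\operatorname{Aut}U|$ representations induced from $N$.

The restriction of $\rho$ to $N$ consists of $\dim\rho/\prod_v\dim[\lambda_v]$ conjugates of $\bigotimes_v[\lambda_v]$. Automorphisms preserve the numbers $z_v$. So each conjugate occurs in the tensor product $\prod_v\dim[(z_v,\lambda_v)]$ times if $\pi$ is admissible, and not at all otherwise. Frobenius reciprocity, together with (A.4) and $|N|=\prod_v\ell_v!$, now gives (13).
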